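\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\G{\mathcal{G}}
\def\Hx{\mathcal{H}}
\def\Lx{\mathcal{L}}
\def\N{\mathcal{N}}
\def\Pol{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\DG{\mathrm{DG}}
\def\k{\kappa}
\DeclareMathOperator{\cond}{cond}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title[Subspace correction for $hp$-DG methods with hanging nodes]{Subspace correction preconditioners for $hp$ discontinuous Galerkin methods on balanced meshes in any dimension and irregular meshes in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct subspace correction preconditioners for interior penalty discontinuous Galerkin (DG) discretizations of the Poisson problem on tensor-product elements with hanging nodes and variable polynomial degrees.
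On 2:1 balanced meshes in any dimension, vertex patches and a multilinear coarse space give a condition number bounded independently of the mesh size $h$, the degree $p$ and the penalty parameter $\eta$, provided that the degrees are comparable near hanging nodes.
On quadrilateral meshes of any irregularity $\ell$ with comparable neighboring degrees, the conforming subspace and one space of dimension $4p$ per element give the bound $C(1+\ell/\eta)$.
Both results assume a uniform solver for the coarse space.
We also show that the Gauss--Lobatto boundary spaces proposed by Pazner and Kolev can give a condition number of order at least $2^\ell p$, and that in three dimensions the conforming subspace combined with local subspaces cannot be uniform in both $\ell$ and $\eta$.
\end{abstract}

\maketitle

\section{Introduction}

Discontinuous Galerkin (DG) methods do not require neighboring elements to match, which makes hanging nodes and elementwise polynomial degrees easy to implement.
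This freedom is less convenient for the iterative solver.
Where a hanging node meets a change of degree, there are discrete functions whose jumps are exponentially small in the degree, but which are far from every conforming function.
A preconditioner that is robust in both the degree $p$ and the penalty parameter $\eta$ has to localize such functions without enlarging their jumps.

Pazner and Kolev \cite{PK} combined the conforming subspace with a block smoother on the Gauss--Lobatto nodes of the element boundaries.
Their main theorem asserts a condition number independent of $h$, $p$ and $\eta$ in two dimensions.
Its constant may depend on the ratio of neighboring degrees and on the irregularity $\ell$ of the mesh, and the blocks grow with $\ell$.
In this work we prove two stronger bounds, using different local spaces.
Theorem \ref{thm:balanced} gives a uniform bound in every dimension when touching elements differ by at most one refinement level.
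The degrees have to be comparable only near hanging nodes.
The penalty may vary arbitrarily from face to face, except around elements of degree one close to a hanging node, and the only global solve is of lowest order.
Theorem \ref{thm:planar} covers the planar setting of \cite{PK}, with a single $\eta$, comparable neighboring degrees and a uniform conforming solver.
It gives the bound $C(1+\ell/\eta)$ with blocks whose size does not depend on $\ell$.
A change of local spaces is unavoidable: Proposition \ref{prop:thin} shows that the independence of $p$ asserted in \cite{PK} does not hold for the spaces used there.
Proposition \ref{prop:3d} shows that Theorem \ref{thm:planar} has no analogue in three dimensions.

Earlier uniform DG preconditioners treat hanging nodes with bounded degree \cite{BCD}, or high degree on conforming meshes \cite{BCCD,ASVZ}.
Vertex patches for high-order elements go back to \cite{Pavarino,SMPZ}, and the need to decompose the near-kernel of a large penalty term is explained in \cite{LWXZ}.
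The closest results are those of Li and Zheng.
In \cite{LZa} they obtain uniform decompositions on conforming meshes, for arbitrary degrees and in any dimension.
In \cite{LZb} they treat one-irregular meshes.
There the bound is uniform in two dimensions, whereas in three dimensions it carries a factor $(1+\log p)^3$ and the DG result requires a single degree on the whole mesh.
Theorem \ref{thm:balanced}, with slightly different patches, has neither of these two limitations.
Their papers allow discontinuous coefficients, which we do not consider.
As in \cite{LZa}, and in the spirit of the bubble transform \cite{FW}, we localize by tensor products of a one-dimensional operator that preserves degrees and commutes with traces.
The new ingredient is such an operator that is bounded on each half of the interval separately.
Low-order refined preconditioners for the conforming spaces on these meshes are developed in \cite{PK,Qin}.

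Section \ref{sec:dg} fixes the discretization and collects the estimates we quote.
Section \ref{sec:decomp} contains the space decompositions, the condition number bounds and the two counterexamples.
Section \ref{sec:impl} counts operations, and Section \ref{sec:concl} concludes.

\section{Discontinuous Galerkin discretization}
\label{sec:dg}

We solve $-\Delta u=f$ with $u=0$ on the boundary of a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$.
Let $\G_0$ be a conforming mesh of closed cells $C=F_C([-1,1]^d)$ of diameter $h_C$, where $F_C$ is a $C^1$ diffeomorphism with $h_C^{-1}|DF_C|$ and $h_C|(DF_C)^{-1}|$ uniformly bounded.
Two cells that meet do so in one common face of some dimension, and the two parametrizations of that face differ by a symmetry of the reference face.
Faces of dimension $d-1$ are called facets.
Bisecting all cells $j$ times in every reference direction gives the mesh $\G_j$ of cells of \emph{level} $j$.

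The computational mesh $\T\subset\bigcup_j\G_j$ is any finite partition of $\Omega$ into such cells, called elements.
It need not be quasi-uniform.
It is \emph{balanced} if the levels of any two elements that touch, even at one point, differ by at most one.
The set $\Gamma$ of \emph{interfaces} consists of the element facets that are not subdivided by finer neighbors.
The \emph{irregularity} $\ell$ is the largest difference of levels across an interface.
The elements containing a given point are bounded in number and are connected through interfaces containing that point.
If the point lies on $\partial\Omega$, so does one of these interfaces.

Let $\Pol_n$ be the univariate polynomials of degree at most $n$, and $\Q_n$ their tensor products.
The space $V_h$ consists of the functions that belong to $\Q_{p_\k}$, $p_\k\ge1$, in the reference coordinates of each $\k\in\T$.
Its conforming subspace is $V_C=V_h\cap H^1_0(\Omega)$.
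On an interface with a chosen normal $n$, we write $[v]$ for the jump and $\{v\}$ for the average.
On $\partial\Omega$ both denote the trace.
The symmetric interior penalty form is
\[
\A(u,v)=\int_\Omega\nabla_hu\cdot\nabla_hv
+\sum_{e\in\Gamma}\int_e\Big(\sigma_e[u][v]-\{\partial_nu\}[v]-\{\partial_nv\}[u]\Big),
\qquad \sigma_e=\eta_e\frac{p_e^2}{h_e}.
\]
Here $\nabla_h$ is the elementwise gradient, $p_e$ is the larger adjacent degree, $h_e$ is the smaller adjacent diameter, and $\eta_e\ge\eta_0\ge1$.

\begin{rem}
The constants in $\lesssim$, $\gtrsim$ and $\approx$ depend only on $d$, on the shape regularity of $\G_0$, on the ratio $\gamma$ introduced below, and on the equivalence constants of any inexact solvers.
In particular they do not depend on $\ell$.
Norms without a specified space are $L^2$ norms.
\end{rem}

\subsection{DG norms and estimates}

Set
\[
\|v\|_\DG^2=\|\nabla_hv\|^2+\sum_{e\in\Gamma}\sigma_e\|[v]\|_e^2,
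\qquad
\|v\|_{1,\k}^2=\|\nabla v\|_\k^2+h_\k^{-2}\|v\|_\k^2 .
\]
Polynomials $g\in\Pol_n$ on $(0,1)$ satisfy the classical inverse inequalities
\begin{equation}\label{eq:inverse}
\|g'\|\lesssim n^2\|g\|,\qquad \|g\|_\infty\le(n+1)\|g\|,\qquad \|g'\|_\infty\le2n^2\|g\|_\infty .
\end{equation}
The second gives $\sum_{e\subset\partial\k}\sigma_e^{-1}\|\nabla(v|_\k)\|_e^2\lesssim\eta_0^{-1}\|\nabla v\|_\k^2$.
We may therefore fix $\eta_0$, depending only on $d$ and the shape regularity, so that
\[
\A(v,v)\approx\|v\|_\DG^2\qquad\text{for all }v\in V_h .
\]
We write $P_k$ for the Legendre polynomials on $(0,1)$, with $P_k(1)=1$ and $\|P_k\|^2=1/(2k+1)$.
They are the eigenfunctions of $\Lambda g=(x(1-x)g')'$, with eigenvalues $-k(k+1)$.
Hence, for $g\in\Pol_n$,
\begin{equation}\label{eq:legendre}
\|\Lambda g\|\le n(n+1)\|g\|,\qquad \int_0^1x(1-x)|g'|^2\le n(n+1)\|g\|^2 .
\end{equation}

\subsection{Gauss--Lobatto interpolation and liftings}

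The next facts can be found in \cite{BM}.
The Gauss--Lobatto nodes $0=\xi_0<\dots<\xi_n=1$ satisfy $\xi_1\lesssim n^{-2}$, and the two end weights equal $1/(n(n+1))$.
For $g\in\Pol_n$, the quadrature of $g^2$ lies between $\|g\|^2$ and $3\|g\|^2$.
The interpolant $I_ng\in\Pol_n$ of $g\in\Pol_m$ satisfies
\begin{equation}\label{eq:gll}
\|I_ng\|\lesssim(1+m/n)\|g\|,\qquad \|(I_ng)'\|\lesssim\|g'\| .
\end{equation}

Let $\|\cdot\|_*$ be the norm of $H^{1/2}_{00}=[L^2,H^1_0]_{1/2}$ on an interval, taken after rescaling to unit length.
The $J$-method of interpolation \cite[Chapter 3]{BL} gives, for $g_k\in H^1_0$ and $t_k=2^kt_0$ with any $t_0>0$,
\begin{equation}\label{eq:J}
\Big\|\sum_{k\in\mathbb Z}g_k\Big\|_*^2\lesssim\sum_{k\in\mathbb Z}\big(t_k^{-1}\|g_k\|^2+t_k\|g_k'\|^2\big).
\end{equation}
In particular $\|g\|_*^2\lesssim\|g\|\,\|g'\|\le|I|\,\|g'\|^2$ on an interval $I$.

Let $\Pol_n^0=\Pol_n\cap H^1_0$.
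If $g\in\Pol^0_n$ is given on a side $E$ of a square, let $\Hx_Eg\in\Q_n$ be its extension of least Dirichlet energy that vanishes on the other sides.
Then
\begin{equation}\label{eq:lift}
\|\nabla\Hx_Eg\|\lesssim\|g\|_*\quad(g\in\Pol_n^0),
\qquad
\|I_ng\|_*\lesssim\|g\|_*\quad(g\in\Pol_m^0,\ m\lesssim n).
\end{equation}
The first bound is the polynomial lifting theorem \cite{BCMP,BDM}.
The second follows from \eqref{eq:gll}, because interpolation between the $L^2$ and $H_0^1$ norms on $\Pol_m^0$ gives a norm equivalent to $\|\cdot\|_*$ uniformly in $m$ \cite{BDM}.

\section{Preconditioning and space decomposition}
\label{sec:decomp}

\subsection{Parallel subspace corrections}

Let $V_h=\sum_iW_i$, and give each $W_i$ an inner product $\B_i$.
Define $T_i:V_h\to W_i$ by $\B_i(T_iv,w)=\A(v,w)$ for all $w\in W_i$.
The preconditioned operator is $T=\sum_iT_i$, and $\cond(T)=\lambda_{\max}(T)/\lambda_{\min}(T)$.
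We abbreviate $\B_i(w,w)$ to $\B_i(w)$, and use the standard identity \cite[Lemma 2.5]{TW}
\begin{equation}\label{eq:identity}
\A(T^{-1}v,v)=\min\Big\{\sum_i\B_i(v_i):\ v_i\in W_i,\ \sum_iv_i=v\Big\}.
\end{equation}
Let $w$ be any partial sum of the minimizing decomposition of $v$.
Applying \eqref{eq:identity} to $w$ gives $\A(T^{-1}w,w)\le\A(T^{-1}v,v)$, and so
\begin{equation}\label{eq:partial}
\A(w,w)\le\cond(T)\,\A(v,v).
\end{equation}
Our lower bounds use only \eqref{eq:partial}, so they hold for every choice of the forms $\B_i$.

\subsection{Conforming and boundary subspaces}

Let $V_B\subset V_h$ consist of the functions that vanish at the interior Gauss--Lobatto nodes of all elements.
Every subspace used in \cite{PK} lies in $V_B$ or in $V_h\cap H^1(\Omega)$.

\begin{prop}\label{prop:thin}
Let $p\ge2$, $\ell\ge1$ and $\Omega=(-1,1)\times(0,1)$.
Take the left unit square as one element of degree $p+1$, and divide the right one into $4^\ell$ equal elements of degree $p$.
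Let $\eta_e=\eta\le4^{\ell p}/p$.
If each $W_i$ lies in $V_B$ or in $V_h\cap H^1(\Omega)$, then $\cond(T)\gtrsim2^\ell p$.
\end{prop}
\begin{proof}
First let $w\in\Q_p$ vanish at the interior nodes of the unit square.
For $0<i<p$ we have $w(\xi_1,\xi_i)=0$, so $w(0,\xi_i)^2\le\xi_1\int_0^1|\partial_xw(x,\xi_i)|^2dx$.
At a corner, \eqref{eq:inverse} gives $|w(0,0)|=|w(0,0)-w(\xi_1,\xi_1)|\lesssim\xi_1\|\nabla w\|_\infty\lesssim\|\nabla w\|$, and likewise at $(0,1)$.
Summing with the quadrature weights,
\begin{equation}\label{eq:thin}
\|w(0,\cdot)\|^2\lesssim p^{-2}\|\nabla w\|^2 .
\end{equation}

Let $a=P_{p+1}-P_{p-1}$.
It vanishes at $0$ and $1$, and $a'=2(2p+1)P_p$.
Thus $\|a\|\le2\|P_{p+1}\|\approx p^{-1/2}$ and $\|a'\|^2\approx p$.
Let $\tilde a$ consist of $2^\ell$ compressed copies of $a$ placed side by side.
Set $\epsilon=2^{-\ell(p+1)}$ and $b=a-\epsilon\tilde a$.
The leading coefficients cancel, so $b$ is continuous and piecewise of degree $p$.
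Define $v\in V_h$ by
\[
v=(1+x)^pa(y)\quad(x<0),\qquad v=(1-x)^pb(y)\quad(x>0).
\]
Then $\|\nabla_hv\|\lesssim1$, and the only jump is $\epsilon\tilde a$ on $x=0$.
Therefore $\|v\|_\DG^2\lesssim1+\eta2^\ell p\,\epsilon^2\lesssim1$.

Suppose that $v=v_c+v_b$ with $v_c\in V_h\cap H^1(\Omega)$ and $v_b\in V_B$.
The trace $c$ of $v_c$ on $x=0$ is a single polynomial, seen from the left, and has degree at most $p$, seen from the right.
So the right-hand trace of $v_b$ satisfies
\[
\|b-c\|\ge\|P_{p+1}\|-\epsilon\|a\|\gtrsim p^{-1/2}.
\]
Scaling \eqref{eq:thin} to the small elements gives $\|\nabla_hv_b\|^2\gtrsim2^\ell p^2\|b-c\|^2\gtrsim2^\ell p$.
Now apply \eqref{eq:partial}.
\end{proof}

\begin{rem}
With $\ell=1$, fixed $\eta$ and $p\to\infty$, this contradicts Theorems 1 and 2 of \cite{PK} (in the arXiv numbering) on a mesh of five elements.
The estimate that fails is their Lemma 7.
For the function $v$ above, its right-hand side is $O(p^{-4})$, while its left-hand side is $\gtrsim p^{-3}$ by the trace inequality.
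\end{rem}

\subsection{Polynomial cutoff operators}

Multiplication by $(1\pm y)/2$ is a partition of unity on $(-1,1)$ that cannot enlarge jumps, but it raises the degree.
We replace multiplication by $y$ with an operator $R$ that preserves several prescribed degrees.

\begin{lem}\label{lem:R}
Let $D$ be a set of $m$ positive integers, with least element $n_-$ and greatest element $n_+$.
There is a linear operator $R$ on polynomials with the following properties, where $C_m$ depends only on $m$.
\begin{enumerate}
\item[(a)] $R$ maps even polynomials to odd ones and odd to even, $Ru(\pm1)=\pm u(\pm1)$, and $R\Pol_n\subset\Pol_n$ for all $n\in D$.
\item[(b)] On $\Pol_{n_+}$, the norms of $R$ in $L^2(-1,1)$ and in $H^1(-1,1)$ are at most $C_m$.
\end{enumerate}
If $n_-\ge2$, there is also an operator $R$ that satisfies \textup{(a)} and
\begin{enumerate}
\item[(c)] $Ru(0)=0$ for all $u$, and on $\Pol_{n_+}$ the norms of $R$ in $L^2(I)$ and in $H^1(I)$ are at most $C_m(n_+/n_-)^2$, for each of $I=(-1,0)$, $(0,1)$ and $(-1,1)$.
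\end{enumerate}
\end{lem}
\begin{proof}
Let $\theta=y\,d/dy$.
For a rational function $f$ without poles in $[0,\infty)$, we have $f(\theta)y^k=f(k)y^k$ and $(f(\theta)u)'=f(\theta+1)u'$.
All norms in this proof are taken on $(0,1)$.
Integration by parts gives $\int_0^1u\,\theta u=\frac12u(1)^2-\frac12\|u\|^2$.
Hence, on polynomials of all degrees,
\begin{equation}\label{eq:resolvent}
\|(\theta+n)^{-1}\|\le(n-\tfrac12)^{-1}\le2/n\qquad(n\ge1).
\end{equation}

For the first assertion take $f(k)=\prod_{n\in D}(n-k)/(n+k)$.
By \eqref{eq:resolvent}, $f(\theta)$ and $f(\theta+1)$ have norm at most $5^m$.
So $Lu=u-(1-y)f(\theta)u$ is bounded in $L^2$ and in $H^1$.
It satisfies $Lu(1)=u(1)$, and $Lu(0)=0$ because $f(0)=1$.
It preserves $\Pol_n$ for $n\in D$ because $f(n)=0$.
Transfer $L$ affinely to $(-1,1)$ and put $R=L-\rho L\rho$, where $\rho u(y)=u(-y)$.
Then (a) and (b) hold.

For the second assertion define instead
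\[
g_n(k)=\frac{4n}{n-1}\,\frac{k(k-1)}{(k+n)^2},\qquad f=\prod_{n\in D}(1-g_n).
\]
Since $g_n(n)=1$, the function $f$ vanishes on $D$.
Telescoping the product gives $1-f(k)=k(k-1)r(k)$, where
\[
r(k)=\sum_{n\in D}\frac{4n}{n-1}\,\frac1{(k+n)^2}\prod_{n'\in D,\ n'<n}\big(1-g_{n'}(k)\big).
\]
By \eqref{eq:resolvent},
\begin{equation}\label{eq:fr}
\|f(\theta+s)\|\le C_m,\qquad\|r(\theta+s)\|\le C_mn_-^{-2}\qquad(s=0,1).
\end{equation}
Set
\[
Ru=y\,\big(f(\theta)u+w''\big),\qquad w=r(\theta)u .
\]
Then $Ru(0)=0$ and $Ry^k=f(k)y^{k+1}+(1-f(k))y^{k-1}$, which gives (a).
Because $y^2w''=\theta(\theta-1)w=u-f(\theta)u$, we also have
\[
Ru=u-(1-y)f(\theta)u+y(1-y)w'' .
\]
The first two terms are bounded in $L^2$ and $H^1$ by \eqref{eq:fr}.
The last term equals $\Lambda w-(1-2y)w'$, and its derivative is $\Lambda w'$.
For $u\in\Pol_{n_+}$, \eqref{eq:inverse} and \eqref{eq:legendre} bound these two functions by $Cn_+^2\|w\|$ and $Cn_+^2\|w'\|$.
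Together with \eqref{eq:fr}, this proves (c) on $(0,1)$.
The bound on $(-1,0)$ follows from $\rho R=-R\rho$, and the bound on $(-1,1)$ by addition.
\end{proof}

Given $R$, let $L_\pm=(\mathrm{Id}\pm R)/2$.
Let $C$ be a cell or facet of some $\G_j$, and let $\nu$ be its vertex with reference coordinates $(s_1,s_2,\dots)$, $s_i=\pm1$.
Define
\[
S_{C,\nu}=L_{s_1}\otimes L_{s_2}\otimes\cdots,
\]
acting on polynomials in the coordinates of $C$.
Put $S_{C,\nu}=0$ if $\nu$ is not a vertex of $C$.
Since $\rho L_+\rho=L_-$, this definition is invariant under the symmetries of the reference cube.
By (a), $S_{C,\nu}$ preserves $\Q_n$ for $n\in D$, and
\begin{equation}\label{eq:S}
\sum_\nu S_{C,\nu}=\mathrm{Id},\qquad (S_{C,\nu}u)|_F=S_{F,\nu}(u|_F)\quad\text{for each facet $F$ of a cell $C$.}
\end{equation}
Applying Lemma \ref{lem:R} in one variable at a time shows that $S_{C,\nu}$ is bounded on $\Q_{n_+}$ in $L^2$ and in $H^1$ of the reference cube.
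In case (c) the same holds on every product of full and half intervals.

\subsection{Preconditioning on balanced meshes}
\label{sec:balanced}

In this subsection $\T$ is balanced.
Let $\nu$ be a vertex of an element of level $j$.
The patch $\omega_{j,\nu}$ consists of the elements of level $j$ or $j+1$ that lie in a cell of $\G_j$ containing $\nu$.
Define
\[
V_{j,\nu}=\{v\in V_h: v|_\tau=0\text{ for all }\tau\notin\omega_{j,\nu}\},\qquad
V_0=\{v\in V_C: v|_\tau\in\Q_1\text{ for all }\tau\in\T\}.
\]
Each patch has a bounded number of elements, and each element belongs to at most $2^{d+1}$ patches.

For $\k\in\T$ of level $j$, let $\omega_\k$ be the union of the patches $\omega_{j,\nu}$ over the vertices of $\k$.
Let $\N_r(\k)$ be the set of elements reached from $\k$ in at most $r$ steps between touching elements.
If a cell of $\G_j$ at a vertex of $\k$ is refined, then its child at that vertex is an element, by balance, and it touches all the other children.
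Hence $\omega_\k\subset\N_2(\k)$.
We call $\k$ a \emph{transition element} if it touches a finer element.
For any other $\k$, all members of $\omega_\k$ have level $j$.

\begin{asm}\label{asm}
For every transition element $\k$, we have $p_\tau\le\gamma p_{\tau'}$ for all $\tau,\tau'\in\N_4(\k)$.
If in addition $\omega_\k$ contains an element of degree one, then $\eta_e\le\gamma\eta_{e'}$ for all interfaces $e,e'$ of elements of $\N_4(\k)$.
\end{asm}

This holds for some $\gamma$ if a single $\eta$ is used and touching elements have comparable degrees.
It is vacuous on conforming meshes.
We call an element \emph{exceptional} if it has degree one and belongs to $\omega_\k$ for a transition element $\k$.
Such elements are not covered by Lemma \ref{lem:R}(c), and will be treated with the coarse space.

\begin{lem}\label{lem:cut}
Let $\k$ be a non-exceptional element of level $j$.
Let $z\in V_h$ vanish on the exceptional elements and on all elements of level less than $j$.
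Then there are $z_\nu\in V_{j,\nu}$, one for each vertex $\nu$ of $\k$, such that $\sum_\nu z_\nu=z$ on $\k$ and
\[
\|z_\nu\|_{1,\tau}\lesssim\|z\|_{1,\tau}\quad\text{for all }\tau\in\T,\qquad
\|[z_\nu]\|_e\lesssim\|[z]\|_e\quad\text{for all }e\in\Gamma .
\]
\end{lem}
\begin{proof}
Let $D$ be the set of degrees of the non-exceptional elements of $\omega_\k$.
Its cardinality is bounded.
If $\k$ is a transition element, then $2\le n_-\le n_+\le\gamma n_-$, and we take $R$ from Lemma \ref{lem:R} with property (c).
Otherwise we take it with property (b).

Let $Z$ be the union of the elements of level $j$ in $\omega_\k$.
Define $\tilde z$ to be $z$ on these elements and zero outside $\omega_\k$.
On each $\tau\in\omega_\k$ of level $j+1$, set
\[
\tilde z|_\tau=\sum_{\mu\in Z}S_{\tau,\mu}(z|_\tau),
\]
where $\mu$ runs over the vertices of $\tau$ that lie in $Z$.
Next let $\tau\in\omega_{j,\nu}$ lie in $C\in\G_j$.
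Regard $\tilde z|_\tau$ as a polynomial in the coordinates of $C$, apply $S_{C,\nu}$, and restrict the result to $\tau$.
This defines $z_\nu$ on $\omega_{j,\nu}$, and we set $z_\nu=0$ elsewhere.

Both steps act element by element and preserve the degrees in $D$.
In the coordinates of $C$, the element $\tau$ is the whole cube or a product of half intervals.
This gives $z_\nu\in V_{j,\nu}$ and the first estimate.
By \eqref{eq:S}, $\sum_\nu z_\nu=z$ on $\k$.

We turn to the jumps.
The traces of $z_\nu$ vanish on the facets of $\G_j$ that do not contain $\nu$.
So we need only consider an interface $e$ that borders an element of $\omega_{j,\nu}$ and lies either in a facet of $\G_j$ containing $\nu$, or in a midplane of a cell of $\G_j$ containing $\nu$.
Any element of level $j$ or $j+1$ adjacent to such an $e$ belongs to $\omega_{j,\nu}$.
On any other adjacent element, $\tilde z=z_\nu=0$.
By balance there are three cases.
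\begin{enumerate}
\item An adjacent element has level $j$.
Then $e\subset Z$.
If the other element has level $j+1$, all vertices of its facet $e$ lie in $Z$, so $\tilde z$ and $z$ have the same trace from that side by \eqref{eq:S}.
If it has level $j$ or $j-1$, then $\tilde z=z$ on it.
Thus $[\tilde z]=[z]$, and the same holds if $e\subset\partial\Omega$.
\item All adjacent elements have level $j+1$.
Then $[\tilde z]=\sum_{\mu\in Z}S_{e,\mu}[z]$ by \eqref{eq:S}.
\item The adjacent elements have levels $j+1$ and $j+2$.
Consider the facet of the coarser one that contains $e$.
Each of its vertices lies in an element of level at least $j+2$, and hence not in $Z$.
So both traces of $\tilde z$ vanish on $e$.
\end{enumerate}
In every case $\|[\tilde z]\|_e\lesssim\|[z]\|_e$.

If $e$ lies in a facet $F$ of $\G_j$, then $[z_\nu]=S_{F,\nu}[\tilde z]$ on $e$, where the jump on $e$ is extended to $F$ as a polynomial.
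If $e$ lies in a midplane, then $L_\pm u(0)=u(0)/2$ gives the same identity, with $S_{F,\nu}$ replaced by half the product of the tangential factors.
In case (3) the result is zero.
In cases (1) and (2), $e$ is a product of full or half intervals, and half intervals occur only if $\k$ is a transition element.
Since $[\tilde z]\in\Q_{n_+}$, we obtain $\|[z_\nu]\|_e\lesssim\|[\tilde z]\|_e$.
\end{proof}

The operator $R$ changes with $\k$, so these cutoffs do not sum to the identity.
We apply them in succession instead.

\begin{lem}\label{lem:local}
Every $z\in V_h$ that vanishes on the exceptional elements can be written as $z=\sum z_{j,\nu}$ with $z_{j,\nu}\in V_{j,\nu}$ and
\[
\sum_{j,\nu}\|z_{j,\nu}\|_{1,\tau}^2\lesssim\|z\|_{1,\tau}^2\quad\text{for all }\tau\in\T,\qquad
\sum_{j,\nu}\|[z_{j,\nu}]\|_e^2\lesssim\|[z]\|_e^2\quad\text{for all }e\in\Gamma .
\]
\end{lem}
\begin{proof}
List the non-exceptional elements $\k_1,\k_2,\dots$ by nondecreasing level, and let $z^0=z$.
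Apply Lemma \ref{lem:cut} to $\k_i$ and $z^{i-1}$, obtaining functions $z^i_\nu$, and put $z^i=z^{i-1}-\sum_\nu z^i_\nu$.
By the first estimate of that lemma, $z^i$ vanishes on every element on which $z^{i-1}$ does.
It also vanishes on $\k_i$.
So the hypothesis of Lemma \ref{lem:cut} holds at each step, and the last remainder is zero.

Step $i$ changes the remainder on $\tau$ only if $\k_i\in\N_2(\tau)$.
Each element, and hence each interface, is therefore affected by a bounded number of steps.
Each such step increases the corresponding norm of the remainder by at most a bounded factor.
It remains to collect the functions $z_\nu^i$ by patch.
\end{proof}

\begin{lem}\label{lem:coarse}
For every $v\in V_h$ there is $v_0\in V_0$ such that
\[
\sum_{\tau\in\T}\|v-v_0\|_{1,\tau}^2\lesssim\|v\|_\DG^2,
\qquad
\sum_{\tau\ \mathrm{exceptional}}\|(v-v_0)1_\tau\|_\DG^2\lesssim\sum_{e\in\Gamma}\sigma_e\|[v]\|_e^2 .
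\]
\end{lem}
\begin{proof}
A mesh vertex is \emph{regular} if it is a vertex of every element containing it, and \emph{hanging} otherwise.
A hanging vertex of an element $\tau$ of level $j+1$ is the center of a face $G$ of an element $\k'$ of level $j$.
This $G$ is also a face of the parent cell of $\tau$.
Each vertex of $G$ thus lies in an element of level at least $j+1$, so by balance it is regular.
A function in $V_0$ is therefore obtained by prescribing arbitrary values at the interior regular vertices, zero on $\partial\Omega$, and at each hanging vertex the mean over the vertices of $G$.
On $\tau$ it is a convex combination of its values at certain regular vertices, which we say \emph{control} $\tau$.
All elements containing these vertices belong to $\N_2(\tau)$.

For each interior regular vertex $\mu$, choose an element $\tau_\mu\ni\mu$.
If $\mu$ controls an exceptional element, set $v_0(\mu)=v|_{\tau_\mu}(\mu)$.
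Otherwise let $v_0(\mu)$ be the mean $\bar v_{\tau_\mu}$ of $v$ over $\tau_\mu$.
In the first case $p_{\tau_\mu}\le\gamma$.
So in both cases $|v_0(\mu)-\bar v_{\tau_\mu}|^2\lesssim h^{2-d}\|\nabla v\|^2_{\tau_\mu}$, where $h$ is the local mesh size.
If $\tau'$ and $\tau''$ share an interface $e$, the trace and Poincar\'e inequalities give
\[
|\bar v_{\tau'}-\bar v_{\tau''}|^2\lesssim h^{2-d}\big(\|\nabla_hv\|_{\tau'\cup\tau''}^2+h^{-1}\|[v]\|_e^2\big).
\]
On $\partial\Omega$ the same holds with $\bar v_{\tau''}=0$.
Chaining these inequalities bounds $h^{d-2}\|v_0-\bar v_\tau\|_{L^\infty(\tau)}^2$ by the part of $\|v\|_\DG^2$ that belongs to $\N_2(\tau)$.
The first estimate follows from the inverse inequality for $v_0-\bar v_\tau\in\Q_1$ and Poincar\'e's inequality for $v-\bar v_\tau$.

Now let $\tau$ be exceptional.
By Assumption \ref{asm}, on $\N_2(\tau)$ the degrees are at most $\gamma$ and the $\eta_e$ are comparable.
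Let $\Gamma_\tau$ be the set of interfaces whose adjacent elements all lie in $\N_2(\tau)$, and let $M$ be the maximum of $|[v]|$ over $\Gamma_\tau$.
Then $h^{d-1}M^2\lesssim\sum_{e\in\Gamma_\tau}\|[v]\|_e^2$.
At any point of $\tau$, or of an element touching $\tau$, the one-sided values of $v$ differ by $O(M)$.
They are themselves $O(M)$ if the point lies on $\partial\Omega$.
Hence $|v|_\tau-v_0|\lesssim M$ at the regular vertices of $\tau$.

At a hanging vertex take $G$ and $\k'$ as above, and extend $v|_\tau$ to a multilinear function $u$ on the parent cell.
Then $|u-v|_{\k'}|\lesssim M$ on $G\cap\tau$, which is one of the $2^{\dim G}$ subcubes of $G$.
As the degrees are bounded, the same estimate holds on all of $G$.
Thus $|u-v_0|\lesssim M$ at the vertices of $G$, and by averaging also at its center.

We conclude that the multilinear function $v-v_0$ is $O(M)$ on $\tau$.
Therefore
\[
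\|(v-v_0)1_\tau\|_\DG^2\lesssim h^{d-2}M^2\max_{e\subset\partial\tau}\eta_e\lesssim\sum_{e\in\Gamma_\tau}\sigma_e\|[v]\|_e^2,
\]
and we sum over $\tau$.
\end{proof}

\begin{thm}\label{thm:balanced}
Let $d\ge2$, let $\T$ be balanced, and let Assumption \ref{asm} hold.
Let $T$ be defined by the spaces $V_0$ and $V_{j,\nu}$, with inner products $\B_i\approx\A$.
Then
\[
\cond(T)\lesssim1,
\]
independently of the mesh sizes, the number of levels, the degrees $p_\k$ and the penalty parameters $\eta_e$.
The same holds with $V_C$ in place of $V_0$.
\end{thm}
\begin{proof}
Each element and each interface is involved in a bounded number of subspaces.
So $\|\sum_iv_i\|_\DG^2\lesssim\sum_i\|v_i\|_\DG^2$, and \eqref{eq:identity} gives $\lambda_{\max}(T)\lesssim1$.

Given $v\in V_h$, take $v_0$ from Lemma \ref{lem:coarse} and write
\[
v=v_0+\sum_{\tau\ \mathrm{exceptional}}(v-v_0)1_\tau+z .
\]
Since $[v_0]=0$, that lemma gives
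\[
\|v_0\|_\DG^2+\sum_\tau\|z\|_{1,\tau}^2+\sum_e\sigma_e\|[z]\|_e^2\lesssim\|v\|_\DG^2 .
\]
Decompose $z$ by Lemma \ref{lem:local}.
Multiplying the interface estimates of that lemma by $\sigma_e$ and summing, we get $\sum\|z_{j,\nu}\|_\DG^2\lesssim\|v\|_\DG^2$.
Assign each $(v-v_0)1_\tau$ to one patch containing $\tau$.
Each patch receives a bounded number of these terms, and Lemma \ref{lem:coarse} controls their norms.
By \eqref{eq:identity}, $\lambda_{\min}(T)\gtrsim1$.
Both arguments apply equally to $V_C\supset V_0$.
\end{proof}

If $v\in V_C$, the exceptional terms vanish and every $z_{j,\nu}$ has zero jumps.
This gives the corresponding result for conforming $hp$ elements.

\begin{cor}
On a balanced mesh satisfying the degree condition of Assumption \ref{asm}, the spaces $V_0$ and $V_{j,\nu}\cap V_C$ define a preconditioner for $\A$ on $V_C$ with uniformly bounded condition number.
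\end{cor}

\subsection{Preconditioning on irregular meshes in the plane}
\label{sec:planar}

Now let $d=2$ and let $\T$ be arbitrary.
We assume that $\eta_e=\eta$ for all $e$, and that $p_\k\le\gamma p_{\k'}$ whenever $\k$ and $\k'$ share an interface.
Dirichlet integrals are computed in reference coordinates, which changes them by a bounded factor.
When convenient, an element is identified with $(0,1)^2$ and a side with $(0,1)$.

\subsubsection{Extended element spaces}

Let $E$ be a side of $\k$ that is subdivided into interfaces $e$, each a side of a finer element $\k_e$.
Every dyadic interval $J\subset E$ that strictly contains an interface is a side of a refined cell $C_J$ opposite to $\k$.
Let $\lambda_J\in V_h$ be zero outside $C_J$ and bilinear on the four children of $C_J$, with value one at the midpoint of $J$ and zero at their other vertices.

For $u\in\Pol_{p_\k}(E)$, let $I_eu$ be its Gauss--Lobatto interpolant of degree $p_{\k_e}$ on $e$.
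Let $g$ be the resulting piecewise polynomial, with the nodal values at the two endpoints of $E$ replaced by zero.
Its hierarchical expansion is
\[
g=\sum_Jc_J\lambda_J|_E+\sum_eg_e .
\]
Here $c_J$ is the value of $g$ at the midpoint of $J$ minus the mean of its values at the endpoints, and $g_e$ is $g|_e$ minus its linear interpolant.
In the manner of the hierarchical extensions of \cite{HLMN}, define
\[
\Lx_Eu=\sum_Jc_J\lambda_J+\sum_e\Hx_eg_e,\qquad
|u|_E^2=\sum_Jc_J^2+\sum_e\|\nabla\Hx_eg_e\|^2,
\]
where $\Hx_eg_e$ is supported in $\k_e$.
The function $\Lx_Eu$ has trace $g$ on the fine side of $E$, and has no jumps off $E$.
For $w\in\Q_{p_\k}(\k)$, summing over the subdivided sides of $\k$, put
\[
\E_\k w=w1_\k+\sum_E\Lx_E(w|_E),\qquad
\B_\k(\E_\k w)=\|\nabla w\|_\k^2+\sum_E|w|_E^2+\sum_{e\subset\partial\k}\sigma_e\|[\E_\k w]\|_e^2 .
\]
The jumps of $\E_\k w$ lie on $\partial\k$.
At a vertex $\nu$ of $\k$, its value is $w(\nu)$ in $\k$ and zero in all other elements.
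At every other mesh vertex it is single-valued, with value zero on $\partial\Omega$.

Let $q$ be the least degree among $\k$ and the elements sharing an interface with it, so that $q\approx p_\k$.
Set
\[
\phi=(1-x)\psi,\qquad \psi=q^{-2}\sum_{k<q}(-1)^k(2k+1)P_k .
\]
Then $\psi(0)=1$, $|\psi|\le1$ and $\|\psi\|=1/q$.
Hence $\phi\in\Pol_q$ has $\phi(0)=1$ and $\phi(1)=0$, and by \eqref{eq:inverse} and \eqref{eq:legendre},
\begin{equation}\label{eq:phi}
|\phi|\le1,\qquad\|\phi\|\le q^{-1},\qquad\|\phi'\|\lesssim q,\qquad\int_0^1x|\phi'|^2\lesssim1 .
\end{equation}
For a vertex $\nu$ of $\k$, let $\Phi_{\k,\nu}=\phi\otimes\phi$ in coordinates with origin $\nu$.
Let $W_\k$ be the image under $\E_\k$ of the span of the four functions $\Phi_{\k,\nu}$ and the spaces $\Hx_E\Pol^0_{p_\k}$ of the four sides.
Its dimension is $4p_\k$.

\begin{lem}\label{lem:upper}
For all $v_\k\in W_\k$, we have $\|\sum_\k v_\k\|_\DG^2\lesssim\sum_\k\B_\k(v_\k)$.
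\end{lem}
\begin{proof}
At most two of the $v_\k$ jump on a given interface.
At most five terms of the form $w1_\k$ or $\Hx_eg_e$ are supported on a given element.
It remains to estimate the sum of all terms $c_J\lambda_J$, whose supports may be nested to any depth.
We have $|\nabla_h\lambda_J|\lesssim|C_J|^{-1/2}1_{C_J}$.

Fix a cell $C$ of any level, and consider the intervals $J$ with $C_J\subset C$.
Those arising from an element $\k\subset C$ satisfy $\sum|C_J|\lesssim|\k|$, because the squared lengths of the dyadic subintervals of a side $E$ sum to $2|E|^2$.
The others are distinct dyadic intervals in $\partial C$, and contribute $O(|C|)$ for the same reason.
Hence
\[
\sum_{C_J\subset C}|C_J|\lesssim|C| .
\]
Under this packing condition, the dyadic Carleson embedding theorem (see \cite{NTV}) states that $\sum_J|C_J|\,\bar f_J^{\,2}\lesssim\|f\|^2$ for all $f\in L^2$, where $\bar f_J$ is the mean of $f$ over $C_J$.
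We apply it in the coordinates of each cell of $\G_0$.
By duality, $\|\sum_J|c_J|\,|C_J|^{-1/2}1_{C_J}\|^2\lesssim\sum_Jc_J^2$.
\end{proof}

\begin{lem}\label{lem:vertex}
We have $\B_\k(\E_\k\Phi_{\k,\nu})\lesssim\eta+\ell$.
\end{lem}
\begin{proof}
By \eqref{eq:phi}, the gradient term is $O(1)$, and a side that is not subdivided contributes $O(\eta)$.
Let $E=(0,1)$ be a subdivided side with $\nu=0$.
Its first interface is $e_1=(0,2^{-s})$ with $s\le\ell$.
Since $I_e\phi=\phi$, we have $g=\phi-\chi$, where $\chi$ is the Lagrange function of the node $0$ on $e_1$.
After rescaling $e_1$ to unit length, $\|\chi\|\lesssim q^{-1}$ and $\|\chi'\|\lesssim q$.
The jump on $E$ is $\chi$, which contributes $O(\eta)$.
It remains to show that $|\phi|_E^2\lesssim1+s$.

Exactly $s$ of the intervals $J$ have $0$ as an endpoint, and for these $|c_J|\le2$.
Every other $J$, and every $e\ne e_1$, has length at most its distance from $0$.
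For these, $c_J^2\le|J|\,\|\phi'\|_J^2$ and $\|g_e\|_*^2\lesssim|e|\,\|\phi'\|_e^2$.
Their total contribution is thus $\lesssim\int_0^1x|\phi'|^2\lesssim1$.

Finally, rescale $e_1$ to $(0,1)$ and write $\phi_i(x)=\phi(2^{-i}x)$.
Then
\[
g_{e_1}=\phi_s-\chi-x\phi_s(1)=x\big(\phi_s-\phi_s(1)\big)+\sum_{i=0}^sf_i,
\]
where $f_0=(1-x)\phi-\chi$ and $f_i=(1-x)(\phi_i-\phi_{i-1})$ for $i\ge1$.
All terms lie in $H_0^1$.
By Hardy's inequality, the derivative of the first has norm at most $3\|x\phi_s'\|$, which is $O(1)$ by \eqref{eq:phi}.
With $t_i=2^iq^{-2}$, \eqref{eq:phi} and Poincar\'e's inequality give $\|f_i\|^2\lesssim t_i$ and $\|f_i'\|^2\lesssim t_i^{-1}$.
So $\|g_{e_1}\|_*^2\lesssim1+s$ by \eqref{eq:J}, and \eqref{eq:lift} completes the proof.
\end{proof}

\subsubsection{Conforming approximation of traces}

Hierarchical coefficients are not controlled by the $H^{1/2}$ norm.
We avoid this loss by choosing the conforming part of a trace so that the coarse coefficients of the remainder vanish.
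The partition used for this purpose is similar to the dyadic companions of Gauss--Lobatto grids in \cite{BCCD}.

\begin{lem}\label{lem:dyadic}
Let $1\le q\le p\le\gamma q$.
There is a partition $\D$ of $[0,1]$ into dyadic intervals with the following property.
For every $w\in\Q_p$ on $(0,1)^2$ there is $c\in\Pol_q$ such that $a=w(\cdot,0)-c$ vanishes at all nodes of $\D$ and
\[
\sum_{I\in\D}|I|\,\|a'\|_I^2\lesssim\|\nabla w\|^2 .
\]
\end{lem}
\begin{proof}
Substitute $x=\sin^2(t/2)$ and write $w(x,0)=\sum_{k\le p}u_k\cos kt$.
Extend $w$ minus its mean to the plane, by reflection and a cutoff, with Dirichlet integral $\lesssim\|\nabla w\|^2$.
The map $\zeta\mapsto\sin^2(\zeta/2)$ is conformal from the half-cylinder $\{\operatorname{Im}\zeta>0\}/2\pi\mathbb Z$ onto $\mathbb C\setminus[0,1]$.
Comparing the pulled-back function with the harmonic extension of its boundary values gives $\sum_kku_k^2\lesssim\|\nabla w\|^2$.
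So $r=\sum_{k>q}u_k\cos kt$ satisfies
\begin{equation}\label{eq:tail}
q\|r\|^2+q^{-1}\|r'\|^2\lesssim\|\nabla w\|^2,
\end{equation}
where norms of functions of $t$ are taken over one period.

Let $\D$ consist of the maximal dyadic intervals in $x$ whose length in the variable $t\in[0,\pi]$ is at most $40/q$.
Since $dt=dx/\sqrt{x(1-x)}$, each half of a dyadic interval carries a fraction at least $1-2^{-1/2}>1/4$ of its $t$-length.
Let $t_i$ be the points of $\R/2\pi\mathbb Z$ that correspond to nodes of $\D$.
They are either just $0$ and $\pi$, or they are separated by $10/q$.
By \eqref{eq:tail} and the trace inequality on intervals of length $1/q$, we get $\sum_ir(t_i)^2\lesssim\|\nabla w\|^2$.

The normalized Fej\'er kernel
\[
F(t)=\Big(\frac{\sin((q+1)t/2)}{(q+1)\sin(t/2)}\Big)^2
\]
has degree $q$ and Fourier coefficients in $[0,1/(q+1)]$.
It satisfies $F(0)=1$ and $F(t)\le\pi^2/((q+1)t)^2$ for $|t|\le\pi$.
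The off-diagonal row sums of the matrix $K=(F(t_i-t_k))$ are therefore at most $\max(1/4,\pi^4/300)<1/3$.
Solve $K\beta=(r(t_i))_i$ and put $s=\sum_k\beta_kF(\cdot-t_k)$.
Then $s$ interpolates $r$ at the $t_i$, and it is even by symmetry.
By Parseval's identity,
\[
q\|s\|^2\lesssim\beta^\top K\beta\lesssim\sum_ir(t_i)^2 .
\]

Define $a(x)=A(t)=r(t)-s(t)$.
Then $a$ vanishes at the nodes of $\D$, $w(\cdot,0)-a\in\Pol_q$, and $q\|A\|^2\lesssim\|\nabla w\|^2$.
On an interval $I\in\D$ that contains neither $0$ nor $1$, we have $|I|\lesssim q^{-1}\sqrt{x(1-x)}$.
These intervals contribute at most a constant times
\[
q^{-1}\int_0^1\sqrt{x(1-x)}\,|a'|^2dx\le q^{-1}\|A'\|^2\lesssim q\|A\|^2 .
\]
The remaining intervals, of which there are at most two, have length $\lesssim q^{-2}$.
By \eqref{eq:inverse} they contribute $\lesssim\|A\|_\infty^2\lesssim q\|A\|^2$.
\end{proof}

\begin{thm}\label{thm:planar}
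Let $d=2$, let $\T$ have irregularity $\ell$, let $\eta_e=\eta\ge\eta_0$, and let the degree ratio across every interface be at most $\gamma$.
Let $T$ be defined by $V_C$, with an inner product equivalent to $\A$, and by the spaces $W_\k$ with the forms $\B_\k$.
Then
\[
\cond(T)\lesssim1+\ell/\eta .
\]
In particular, for $\eta\ge\ell$ the bound is independent of the irregularity.
\end{thm}
\begin{proof}
Lemma \ref{lem:upper} and \eqref{eq:identity} give $\lambda_{\max}(T)\lesssim1$.
Let $v\in V_h$ and put $M=(1+\ell/\eta)\|v\|_\DG^2$.
We remove the jumps of $v$ in three steps.

\emph{Vertices.}
At each mesh vertex $\nu$ choose a value $\bar v(\nu)$ as follows.
On $\partial\Omega$ it is zero.
At a hanging vertex it is the value in the element that has $\nu$ in the interior of a side.
Otherwise it is any one-sided value of $v$.
For a vertex $\nu$ of $\k$, the difference $\delta_{\k,\nu}=v|_\k(\nu)-\bar v(\nu)$ is a signed sum of a bounded number of jumps at $\nu$.
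By \eqref{eq:inverse}, $\eta\sum_{\k,\nu}\delta_{\k,\nu}^2\lesssim\|v\|_\DG^2$.
Let
\[
v^1_\k=\sum_\nu\delta_{\k,\nu}\E_\k\Phi_{\k,\nu},\qquad z=v-\sum_\k v_\k^1 .
\]
Then $z$ is single-valued at all vertices and vanishes at those on $\partial\Omega$.
By Lemmas \ref{lem:vertex} and \ref{lem:upper},
\[
\sum_\k\B_\k(v^1_\k)+\|z\|_\DG^2\lesssim M .
\]

\emph{Subdivided sides.}
For a subdivided side $E$ of $\k$, apply Lemma \ref{lem:dyadic} to $z|_\k$.
This gives $a=a_E=u-c$, where $u$ is the trace of $z|_\k$ on $E$ and $c\in\Pol_q$.
Let $U$ be an interval that is a union of members of $\D$.
Grouping these members by length in \eqref{eq:J}, we obtain
\begin{equation}\label{eq:union}
\|a|_U\|_*^2\lesssim\sum_{I\in\D,\ I\subset U}|I|\,\|a'\|_I^2 .
\end{equation}
With $U=E$ and \eqref{eq:lift}, this gives $\|\nabla\Hx_Ea\|\lesssim\|\nabla z\|_\k$.

We next bound $|a|_E$.
If $J$ strictly contains a member of $\D$, its endpoints and midpoint are nodes of $\D$, so $c_J=0$.
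Otherwise $J$ lies in a member of $\D$, and we use $c_J^2\le|J|\,\|a'\|_J^2$.
Summing a geometric series gives $\sum_Jc_J^2\le2\sum_{I\in\D}|I|\,\|a'\|_I^2$.
An interface $e\subset E$ is either a union of members of $\D$ or lies inside one.
In the first case $g_e=I_ea$, which is bounded by \eqref{eq:lift} and \eqref{eq:union}.
In the second case $\|g_e\|_*^2\lesssim|e|\,\|a'\|_e^2$ by \eqref{eq:gll}.
Hence $|a|_E\lesssim\|\nabla z\|_\k$.

The operator $I_e$ reproduces both $c$ and the trace of $z|_{\k_e}$.
With the normal pointing out of $\k$, the jump of $\E_\k\Hx_Ea$ on $e\subset E$ is therefore
\[
a-I_ea=u-I_eu=[z]-I_e[z].
\]
By \eqref{eq:gll} its norm is $\lesssim\|[z]\|_e$.
There are no jumps off $E$.
So the functions $v_\k^2=\sum_E\E_\k\Hx_Ea_E$ satisfy $\sum_\k\B_\k(v^2_\k)\lesssim\|z\|_\DG^2$.

\emph{Remaining jumps.}
Let $\tilde z=z-\sum_\k v_\k^2$.
Its jump is $I_e[z]$ on the interfaces in subdivided sides, and $[z]$ on the others.
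Assign each interface $e$ to an adjacent element $\k_e$, namely the finer one, or one of largest degree if the levels agree.
Then $[\tilde z]\in\Pol^0_{p_{\k_e}}(e)$ and $\|[\tilde z]\|_e\lesssim\|[z]\|_e$.
The function $\Hx_e[\tilde z]$ on $\k_e$ vanishes on all subdivided sides of $\k_e$, so its extension by zero lies in $W_{\k_e}$.
By \eqref{eq:lift}, \eqref{eq:J} and \eqref{eq:inverse}, its Dirichlet energy is $\lesssim p_e^2h_e^{-1}\|[z]\|_e^2$.
Let $v^3_\k$ be the sum of these functions over the interfaces assigned to $\k$, with the signs that reproduce $[\tilde z]$.
Then $\sum_\k\B_\k(v_\k^3)\lesssim\|z\|_\DG^2$.

Put $v_\k=v_\k^1+v_\k^2+v_\k^3$, so that $\sum_\k\B_\k(v_\k)\lesssim M$.
The function $v_c=v-\sum_\k v_\k$ has no jumps, so it lies in $V_C$.
Lemma \ref{lem:upper} gives $\|v_c\|_\DG^2\lesssim M$.
By \eqref{eq:identity}, $\lambda_{\min}(T)\gtrsim(1+\ell/\eta)^{-1}$.
\end{proof}

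\subsection{An obstruction in three dimensions}

In three dimensions, nearly conforming functions on neighboring hanging faces are coupled along edges.
This coupling can extend over any distance.

Let $N\ge2$ and $\Omega=(0,N+2)\times(0,3)\times(-1,1)$, and let $\G_0$ consist of unit cubes.
For $1\le i\le N$, let $\k_i=[i,i+1]\times[1,2]\times[-1,0]$.
Refine the cube above each $\k_i$ uniformly $\ell\ge1$ times.
Put $h=2^{-\ell}$ and $x_i=i+\frac12$.
Give degree one to the elements $\tau_i=(x_i,\frac32,0)+[0,h]^3$, and degree two to all others.
Let $\eta_e=\eta_0h^{-9}$.

\begin{prop}\label{prop:3d}
Suppose that each subspace $W_i$ lies in $H^1(\Omega)$, or vanishes on $\k_1$, or vanishes on $\k_N$.
Then $\cond(T)\gtrsim4^\ell/N^2$.
\end{prop}
\begin{proof}
For $w\in V_h$, write the trace of $w|_{\k_i}$ on $z=0$ as $\sum_{a,b\le2}c^i_{ab}(x-x_i)^a(y-\frac32)^b$.
The trace from $\tau_i$ is bilinear.
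If $w$ is continuous, it follows that $c^i_{22}=0$.
For general $w$, scaling the bottom facets of the $\tau_i$, on which $\sigma_e\approx h^{-10}$, gives
\[
\sum_i\big(h^{-4}|c^i_{02}|^2+h^{-2}|c^i_{12}|^2\big)\lesssim\|w\|_\DG^2 .
\]
On the top edge of the facet $\k_i\cap\k_{i+1}$, the coefficient of $(y-\frac32)^2$ in the jump is
\[
d_i=\big(c^i_{02}+\tfrac12c^i_{12}+\tfrac14c^i_{22}\big)-\big(c^{i+1}_{02}-\tfrac12c^{i+1}_{12}+\tfrac14c^{i+1}_{22}\big),
\]
and $\sum_id_i^2\lesssim h^9\|w\|_\DG^2$.
Combining the two bounds gives $\sum_i|c_{22}^i-c_{22}^{i+1}|^2\lesssim h^2\|w\|_\DG^2$, and so
\begin{equation}\label{eq:rigid}
|c^1_{22}-c^N_{22}|^2\lesssim Nh^2\|w\|_\DG^2 .
\end{equation}

Let $f(x)=(x-x_i)^2$ on $[i,i+1]$ and $g(y)=(y-\frac32)^2$ on $[1,2]$.
Continue both linearly to zero at the ends of their ranges.
Define $v=0$ on the $\tau_i$, and $v=f(x)g(y)(1-|z|)$ elsewhere.
Its jumps lie on the $\partial\tau_i$ and are at most $h^4$, so $\|v\|_\DG^2\lesssim N$.
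Also $c^1_{22}(v)=1$.

In the minimizing decomposition of $v$, let $w$ be the sum of the components that vanish on $\k_N$.
All other components have $c^1_{22}=0$.
Hence $c^1_{22}(w)=1$ and $c^N_{22}(w)=0$.
By \eqref{eq:rigid} and \eqref{eq:partial}, $1\lesssim N^2h^2\cond(T)$.
\end{proof}

\section{Implementation and algorithmic details}
\label{sec:impl}

The cutoff operators of Lemma \ref{lem:R} are used only in the analysis.
In Theorem \ref{thm:balanced}, the form on a patch may be taken to be the DG inner product computed in reference coordinates and scaled by the local mesh size; a similar separable replacement is used in \cite{BF}.
Let $p$ be the largest degree in the patch.
The interior nodal functions have no jumps, so they can be eliminated element by element.
Fast diagonalization \cite{LRT} does this in $O(p^{d+1})$ operations.
The Schur complement has dimension $O(p^{d-1})$.
For $d\le3$ it can be formed and factored once in $O(p^{2d})$ operations, and each solve with it then costs $O(p^{2d-2})\le O(p^{d+1})$.
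Thus, for $d\le3$, all local corrections together cost $O(\sum_\k p_\k^{d+1})$ per iteration.
This is the order of a sum-factorized evaluation of $\A$.

In Theorem \ref{thm:planar}, each element requires one solve with a prefactored matrix of order $4p_\k$.
Each interface requires an interpolation and an extension, at a cost of $O(p_e^3)$.
There are fewer intervals $J$ than interfaces, and the sum of all terms $c_J\lambda_J$ is evaluated in one pass down the refinement tree.
The transposed operations have the same cost.
The local corrections therefore cost $O(\sum_\k p_\k^3)$ per iteration, independently of $\ell$.

\section{Conclusions}
\label{sec:concl}

On balanced meshes satisfying Assumption \ref{asm}, vertex patches and a lowest-order coarse space precondition the $hp$-DG system uniformly in every dimension.
The proof rests on a decomposition that is stable on each element and on each interface separately.
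In the plane, with comparable neighboring degrees and a single penalty parameter, extended element spaces handle any irregularity, with condition number $O(1+\ell/\eta)$.
The two lower bounds show that Gauss--Lobatto boundary spaces do not suffice, and that local methods in three dimensions need some restriction on the irregularity.

As in \cite{PK}, a uniform solver on the coarse space is assumed.
We have not optimized the constants or carried out numerical experiments.
We do not know whether the degree condition near hanging nodes can be dropped, or whether Theorem \ref{thm:balanced} extends to hexahedral meshes of any fixed irregularity.

\end{document}
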